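# Exact Efficiency of Segment-Based ETA Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to compute an estimated time of arrival (ETA) is to average past travel times on each road segment and add the averages along the route. Yan, Johndrow, Woodard and Sun showed that, on a $p\times p$ grid, such segment-based estimators have risk within a factor $O(\log p)$ of the optimum. We show that the factor is $1+o(1)$ when correlations decay with distance and shrinkage vanishes fast enough. We give necessary and sufficient conditions for this exact efficiency, the leading constant of the risk, and the sharp rate at which the factor tends to one. Under the original covariance assumptions alone, the factor is bounded on every network and for every sample. On networks where averaging is not exactly efficient, a local correction attains exact efficiency under spatial decay, without knowledge of the covariances.

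## 1 Introduction

Navigation, ride-hailing and delivery services all need to tell a user how long a trip will take. They learn these predictions from the recorded trips of earlier vehicles. *Segment-based* methods learn a travel time for each road segment, or short chain of segments, and add the results (Derrow-Pinion et al., 2021). *Route-based* methods learn from the total durations of similar trips (Wang et al., 2016).

Yan et al. (2021) compared these approaches theoretically. Their main result, Theorem 4, concerns $N$ trips on a $p\times p$ grid, with endpoints drawn from a beta-binomial law with parameter $\alpha$. For $1/2\le\alpha\le1$ and $N=\omega(p)$, simple segment-based estimators have risk at most $O(\log p)$ times the Bayes risk. We know of no later improvement. Their simulations suggest that more is true: the simple estimator nearly coincides with the optimal one, even for $\alpha$ outside this range. Neither a logarithmic factor nor an unspecified constant explains that observation.

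The question is related to the classical comparison of ordinary and generalized least squares. Kruskal (1968) characterized when the two coincide. Kantorovich-type inequalities bound their worst-case ratio (Watson, 1955; Bloomfield and Watson, 1975). Grenander (1954) proved asymptotic efficiency of ordinary least squares for suitable regressors and stationary errors. A trip is also an incomplete observation of a long vector. Cannings and Fan (2022) use correlations to improve estimates from incomplete data, and Berrett (2024) reaches efficiency by gradient descent. Those results assume a sample of complete observations of fixed dimension. Here the dimension grows, no trip need cover the network, and the errors need not be stationary.

**Framework.** We keep the Gaussian model and the integrated risk of Yan et al. Each segment has an unknown mean travel time, and errors are correlated within a trip. The benchmark is the Bayes estimator that knows every covariance. We call an estimator *exactly efficient* if the ratio of its risk to the benchmark tends to one.

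**Analysis and Results.** We work with a two-sided formula for the excess risk, in place of the van Trees bound used by Yan et al. As a first step, the risk ratio is bounded on every network and for every sample (Theorem 1). We then characterize exact efficiency for arbitrary route distributions (Theorem 2).

Our main result (Theorem 3) treats the grid for every $\alpha>0$. When $N=\omega(p)$, the ratio tends to one if and only if the shrinkage bias and the long-range covariance along individual lanes both vanish. For uniform endpoints and the covariances and estimator in the main simulations of Yan et al., the factor $O(\log p)$ becomes
$$1+O\left(\frac{\log p}{p}+\frac{\log (N/p)}{N/p}\right).$$
This order cannot be improved for short-range covariances in general. Finally, Theorem 4 gives a locally corrected estimator that is exactly efficient on general networks with unknown, spatially decaying covariances.

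Section 2 presents the model and the finite sample results. Section 3 contains the asymptotic results, and Section 4 concludes. Proofs are in the appendix.

## 2 Model and Finite Sample Analysis

Let $\mathcal S$ be a set of $m$ road segments. We identify a route with its set of segments. Given historical routes $y_1,\dots,y_N$, let $N_s$ count those containing $s$, and let $N_{st}$ count those containing both $s$ and $t$. The target for a new route $y$ is $\Theta_y=\sum_{s\in y}\theta_s$.

### 2.1 Generative Process

As in Yan et al., known feature effects have been subtracted from the travel times $T_{n,s}$.

**Assumption 1.** For $s\in y_n$, $T_{n,s}=\theta_s+\varepsilon_{n,s}$. The $\theta_s$ are i.i.d. $\mathcal N(\mu,\tau^2)$. The vectors $(\varepsilon_{n,s})_{s\in y_n}$ are independent of each other and of $\theta$, with laws $\mathcal N(0,\Sigma_{y_n})$. Here $\Sigma_y$ is the principal submatrix of $\Sigma=[\sigma_{st}]$ indexed by $y$.

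**Assumption 2.** There are constants $0<a\le b$ such that $\Sigma\succeq aI$ and $\sum_t|\sigma_{st}|\le b$ for all $s$.

The operator norm of a symmetric matrix is at most its largest absolute row sum. Thus $\Sigma$ and its entrywise absolute value $|\Sigma|$ have norm at most $b$. Yan et al. bound the absolute row sums of both $\Sigma$ and $\Sigma^{-1}$, which implies Assumption 2.

### 2.2 Travel Time Estimators

The *integrated risk* given the routes is $R(\hat\Theta_y\mid y_{[N]})=\mathbb E(\hat\Theta_y-\Theta_y)^2$, where the expectation is over $\theta$ and the errors.

**Definition 1 (Segment-Based Estimator).** Given functions $\phi_s$ with $\phi_s(0)=0$, and with $0/0=0$, put
$$\hat\Theta^{\rm seg}_y=\sum_{s\in y}\left((1-\phi_s(N_s))\mu+\phi_s(N_s)\frac{\sum_{n:s\in y_n}T_{n,s}}{N_s}\right).$$
The estimator is *regular* if $|1-\phi_s(n)|\le c/\sqrt n$ for all $s$ and $n\ge1$, with a fixed constant $c$.

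The regular estimators are the class in the main theorem of Yan et al. They include *plain averages*, for which $\phi_s(n)=1$ whenever $n\ge1$.

We regard the data as an array $T=(T_{n,s})$ indexed by traversals. Its error covariance is the block diagonal matrix $\Phi=\bigoplus_n\Sigma_{y_n}$, so $aI\preceq\Phi\preceq bI$. Define $(Uv)_{n,s}=v_s$ for $v\in\mathbb R^{\mathcal S}$. For an array $x$, let $\bar x_s$ be its average over the traversals of $s$, or zero if there are none. Then $\Pi x=x-U\bar x$ is an orthogonal projection, and $U^\top\Pi=0$.

The optimal estimator $\hat\Theta_y^*$ is the posterior mean. The posterior precision matrix is $Q=U^\top\Phi^{-1}U+\tau^{-2}I$. Writing $e_y$ for the indicator of $y$ and using $U^\top U=\operatorname{diag}(N_s)$, we get
$$\sum_{s\in y}\frac1{N_s/a+\tau^{-2}}\le R(\hat\Theta_y^*\mid y_{[N]})=e_y^\top Q^{-1}e_y\le\sum_{s\in y}\frac1{N_s/b+\tau^{-2}}.\tag{1}$$

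An array of weights $w$ defines the linear estimator $|y|\mu+\sum_{n,s}w_{n,s}(T_{n,s}-\mu)$, with risk
$$\mathcal R(w)=w^\top\Phi w+\tau^2\|z\|^2,\qquad z=e_y-U^\top w.\tag{2}$$
A segment-based estimator corresponds to
$$w=Uu,\qquad u_s=\mathbf 1\{s\in y\}\frac{\phi_s(N_s)}{N_s},\qquad z_s=\mathbf 1\{s\in y\}(1-\phi_s(N_s)).\tag{3}$$

**Proposition 1 (Excess Risk).** *Under Assumptions 1 and 2, let $g=\Phi w$ and*
$$G(\beta)=\frac1\beta\|\Pi g\|^2+\sum_s\frac{N_s}{\beta+N_s\tau^2}(\bar g_s-\tau^2z_s)^2.$$
*Then $G(b)\le\mathcal R(w)-e_y^\top Q^{-1}e_y\le G(a)$.*

This is a quantitative Bayesian form of Kruskal's condition $\Pi\Phi U=0$. The first term measures how much $g_{n,s}$ varies among trips through the same segment.

**Theorem 1 (Constant-Factor Optimality).** *Under Assumptions 1 and 2, for every network, every set of historical routes and every nonempty route $y$, the ratio $R(\hat\Theta^{\rm seg}_y\mid y_{[N]})/R(\hat\Theta^*_y\mid y_{[N]})$ is at most:*

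1. *$(a^{-1}+\tau^{-2})\big(b(1+c)^2+c^2\tau^2\big)$, for a regular estimator;*
2. *$(a+b)^2/(4ab)$, if $\phi_s(n)=n/(n+\lambda)$ with $\lambda\tau^2\in[a,b]$.*

*No choice of the functions $\phi_s$, even one depending on $\Sigma$, guarantees a smaller constant than that in part 2.*

Part 2 is the classical Kantorovich bound with the prior treated as an additional block of data. We include a short proof. The remaining sections determine when the constant can be replaced by one.

## 3 Asymptotic Analysis

Now draw the historical routes $Y_1,\dots,Y_N$ and the new route $Y$ independently from one distribution, with $N\ge1$. Assumption 1 holds conditionally on the routes. Write $R^{\rm seg}$ and $R^*$ for the risks averaged over all routes.

The network, the route distribution, $\Sigma$, $N$ and $\phi_s$ may depend on an index $p\to\infty$, while $a,b,c,\tau$ are fixed. The letter $C$ denotes a positive constant depending only on these four numbers, and on $\alpha$ for grids. The symbol $\asymp$ means equality up to such constants.

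Put $q_s=\mathbb P(s\in Y)$, $q_{st}=\mathbb P(s,t\in Y)$ and $\nu_s=Nq_s$. We discard segments with $q_s=0$. Let $Y^s$ be an independent route conditioned to contain $s$. Define
$$\gamma=\frac1m\sum_s\frac1{1+\nu_s},\qquad \xi=\frac1m\sum_s\nu_s\,\mathbb E(1-\phi_s(N_s))^2,$$
$$\Delta=\frac1m\sum_s\delta_s,\qquad\delta_s=q_s\,\mathbb E\operatorname{Var}\bigg(\sum_{t\in Y\cap Y^s}\frac{\sigma_{st}}{q_t}\,\bigg|\,Y\bigg).$$

The condition $\gamma\to0$ says that most segments receive many traversals. The quantity $\xi$ measures shrinkage bias. The quantity $\Delta$ measures how much trips through a segment differ on the segments correlated with it.

**Theorem 2 (Criterion for Exact Efficiency).** *Under Assumptions 1 and 2, for every network, route distribution and regular estimator, $R^*\asymp(1-\gamma)m/N$ and*
$$C^{-1}(\Delta+\xi)-C\gamma\le\frac Nm\,(R^{\rm seg}-R^*)\le C(\Delta+\xi+\gamma).\tag{4}$$
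*Moreover,*
$$\frac NmR^{\rm seg}=\frac1m\sum_{s,t}\sigma_{st}\frac{q_{st}^2}{q_sq_t}+\tau^2\xi+O(\sqrt\gamma).\tag{5}$$
*In particular, if $\gamma\to0$, then $R^{\rm seg}/R^*\to1$ if and only if $\Delta\to0$ and $\xi\to0$.*

**Remark 1.** Lemma 3 in the appendix makes the condition on $\xi$ easy to check.

- If $|1-\phi_s(n)|\le c/n$, then $\xi\le C\gamma$.
- If $1-\phi_s(n)=o(n^{-1/2})$ uniformly, then for every $\epsilon>0$ we have $(1-\phi_s(n))^2\le\epsilon/(1+n)+C_\epsilon/(1+n)^2$. Hence $\gamma\to0$ implies $\xi\to0$.
- If $\phi_s(n)=1-n^{-1/2}$ for $n\ge1$, Jensen's inequality gives $\xi\ge1-\gamma$. This regular estimator is not exactly efficient when $\gamma\to0$.

### 3.1 Grid Networks

We use the trip distribution of Yan et al., but allow any $\alpha>0$. The vertices are $\{0,\dots,p\}^2$ with $p\ge2$, and the segments are the $m=4p(p+1)$ directed edges. The four coordinates of the origin and destination are independent with law
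$$f_k=\binom pk\frac{B(\alpha+k,\alpha+p-k)}{B(\alpha,\alpha)},\qquad0\le k\le p.$$
The route is a shortest path with at most one turn. A fair coin decides whether its horizontal leg comes first.

Coinciding endpoints give an empty route. Excluding them multiplies all $q_s$ and $q_{st}$ by a common factor $1+o(1)$ and leaves every $\delta_s$ unchanged, so it does not affect the results.

A *lane* consists of the $p$ segments of one row or column in one direction of travel. Write $\ell(s)$ for the lane of $s$, and $|s-t|$ for the difference in position of two segments in a lane. A vertex $x$ of $\ell(s)$ cuts the lane into two parts, one possibly empty. Let $L_s(x)$ be the sum of $\sigma_{st}$ over the part that does not contain $s$, and put
$$\Lambda=\frac1{m(p+1)}\sum_s\sum_x|L_s(x)|.$$
This index of long-range covariance depends only on $\Sigma$. Finally, let
$$\rho_\alpha(n)=\begin{cases}1/n,&\alpha<1,\\ (\log n)/n,&\alpha=1,\\ n^{-1/\alpha},&\alpha>1.\end{cases}$$

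**Theorem 3 (Exact Efficiency of Segment-Based Estimators).** *Under Assumptions 1 and 2, consider a regular estimator on the grid with any $\alpha>0$.*

1. *For every $N$, we have $R^{\rm seg}/R^*\le C$ and $R^*\asymp p^2/(p+N)$.*

2. *Let $N=\omega(p)$. Then $R^{\rm seg}/R^*\to1$ if and only if $\Lambda\to0$ and $\xi\to0$. In that case both risks equal*
$$\frac{1+o(1)}N\sum_{\text{lanes }\ell}\ \sum_{s,t\in\ell}\sigma_{st}.\tag{6}$$

3. *Let $N=\omega(p)$. Suppose that $|1-\phi_s(n)|\le c/n$ and $\max_s\sum_{t\in\ell(s)}|\sigma_{st}|\,|s-t|=O(1)$. Then*
$$\frac{R^{\rm seg}}{R^*}-1=O\left(\frac{\log p}p+\rho_\alpha(N/p)\right).\tag{7}$$
*For every $\alpha$ and every such $N$, plain averages attain this order when $\sigma_{ss}=1$, consecutive segments of a lane have covariance $1/4$, and all other covariances vanish.*

**Remark 2.** We have $\sum_x|L_s(x)|\le\sum_{t\in\ell(s)}|\sigma_{st}|\,|s-t|$. So $\Lambda\to0$ whenever all but $o(1)$ of each segment's absolute covariance along its lane lies within distance $o(p)$. Neither stationarity nor any further condition on covariances between lanes is needed. The leading term (6) does not depend on $\alpha$, on $\tau$, or on covariances between lanes.

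**Remark 3.** The main simulations of Yan et al. use $\phi_s(n)=n/(n+1)$ and a diffusion kernel $\Sigma=ue^{-v\mathscr L}+I$. The normalized Laplacian $\mathscr L$ links only adjacent segments and has bounded absolute row sums. Expanding the exponential therefore verifies the hypothesis of part 3. This explains the near agreement they observe, including at $\alpha=0.3$ and $\alpha=3$.

**Remark 4.** Yan et al. also show that no estimator has vanishing risk when $N=O(p)$. Part 1 gives the exact threshold: vanishing risk is possible if and only if $N=\omega(p^2)$.

**Example 1.** For even $p$, pair each segment with the segment of its lane at distance $p/2$. Take unit variances, covariance $1/2$ within pairs, and zero covariance otherwise. Both $\Sigma$ and $\Sigma^{-1}$ have bounded absolute row sums, but $\Lambda\to1/4$. No regular estimator is exactly efficient when $N=\omega(p)$. Thus the hypotheses of Yan et al. alone give a bounded ratio, and cannot give a ratio tending to one.

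### 3.2 General Networks with Unknown Covariances

Grid trips seldom turn, so most trips through a segment agree on its neighborhood. If routes branch frequently, even short-range correlation can prevent exact efficiency.

**Example 2.** Divide a road into consecutive pairs $\{s,t\}$. Take unit variances, covariance $1/2$ within pairs, and zero covariance otherwise. Choose a pair uniformly, and then one of the routes $\{s\},\{t\},\{s,t\}$ uniformly. Here $\Delta=1/16$, so no regular estimator is exactly efficient when $\gamma\to0$.

Under spatial decay, this loss can be removed while still storing one number per segment.

**Assumption 3.** There is a known metric $d$ on $\mathcal S$ whose closed balls of radius $r$ contain at most $K(r)$ segments, and $\sum_{t:d(s,t)>r}|\sigma_{st}|\le\eta(r)$ for all $s$. The functions $K$ and $\eta$ do not depend on $p$, and $\eta(r)\to0$ as $r\to\infty$.

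The condition on balls holds for graph distance on any network of bounded degree.

**Definition 2 (Corrected Estimator).** Fix integers $k,r\ge1$ and $\epsilon\in[1/N,1/4]$.

1. Set aside $N_0=\lceil\epsilon N\rceil$ pilot trips. For $d(s,t)\le r$, let $\hat\sigma_{st}$ be the unbiased sample covariance over pilot trips containing both segments, clipped to $[-b,b]$. Set $\hat\sigma_{st}=0$ if there are fewer than two such trips or if $d(s,t)>r$.
2. On the remaining trips, form $\hat\Phi=\bigoplus_n\hat\Sigma_{Y_n}$. Starting from $Z=T$, apply the update $Z\leftarrow Z-b^{-1}\hat\Phi\Pi Z$ a total of $k$ times.
3. Estimate $\theta_s$ by $\bar Z_s$, or by $\mu$ if no remaining trip contains $s$. Add these estimates along the route.

Step 1 is covariance banding (Bickel and Levina, 2008). Step 2 is Richardson iteration for generalized least squares, in the spirit of the gradient descent of Berrett (2024). The estimate of $\theta_s$ uses only observations within distance $kr$ of $s$. It does not use $\Sigma$, $\tau$ or the route distribution.

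**Theorem 4 (Exact Efficiency on General Networks).** *Under Assumptions 1–3, if $\gamma\le1/2$, the risk $R^{\rm cor}$ of the corrected estimator satisfies*
$$\frac{R^{\rm cor}}{R^*}\le1+C\Big(\epsilon+(1-a/b)^{2k}+k^24^k\eta(r)^2\Big)+C_{k,r}\frac\gamma\epsilon,$$
*where $C_{k,r}$ depends only on $a,b,\tau,k$ and $K(r)$. Consequently, whenever $\gamma\to0$, suitable sequences $(k,r,\epsilon)$ give $R^{\rm cor}/R^*\to1$, uniformly over covariances satisfying these assumptions.*

## 4 Concluding Remarks

On the grid with decaying correlations, no predictor improves on segment averages at leading order, even if it knows every covariance. On other networks, $\Delta$ determines whether a leading-order improvement is possible. Under spatial decay, a local correction to the averages obtains all of it.

Our results retain the Gaussian benchmark and the known feature effects of Yan et al. For the sparse grid regime $N=O(p)$, we prove only constant-factor optimality.

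# Appendix

## A Additional Technical Results

For a matrix $A$, not necessarily symmetric, define $\delta_s(A)$ and $\Delta(A)$ by replacing $\sigma_{st}$ with $A_{st}$. The map $A\mapsto\sqrt{\Delta(A)}$ is a seminorm.

**Lemma 1.** *If $|A_{st}|\le|\sigma_{st}|$ for all $s,t$, then*
$$\delta_s(A)\le b\sum_t|A_{st}|\frac{q_{st}}{q_t}\Big(1-\frac{q_{st}}{q_s}\Big)\le b^2.$$

On the grid, number the vertices of a lane $0,\dots,p$ in the direction of travel. The segment at position $i$ joins $i$ to $i+1$. Put
$$F_k=\sum_{l\le k}f_l,\qquad \bar F_k=1-F_k,\qquad h_k=F_k\bar F_k,\qquad k^*=1+\min(k,p-k).$$

The row of a route's horizontal leg has law $f$ and is independent of the horizontal coordinates of the endpoints. The same holds for columns, and $f$ is symmetric. Consider a lane $\ell$ in row or column $j$. With probability $f_j$, the set $Y\cap\ell$ is the possibly empty interval
$$\mathcal I=\{k:X_1\le k<X_2\},\qquad X_1,X_2\ \text{i.i.d. with law } f,$$
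and otherwise it is empty. For segments $s,t$ of this lane at positions $i\le k$, it follows that
$$q_s=f_jh_i,\qquad q_{st}=f_jF_i\bar F_k.\tag{8}$$

**Lemma 2.** *The following hold on the grid.*

1. *For $0\le k\le p$, $k^*f_k\asymp\min(F_k,\bar F_{k-1})\asymp(k^*/p)^\alpha$. For $0\le k<p$, $h_k\asymp(k^*/p)^\alpha$.*
2. *The quantity $\zeta(\epsilon)=\sup_p p^{-1}\sum_{k<p}\min(1,\epsilon/h_k)$ tends to zero as $\epsilon\to0$. If $N\ge2p$, then $\gamma\le C\rho_\alpha(N/p)$.*
3. *Let $s$ have position $i$ in a lane in row or column $j$. If $t\notin\ell(s)$, then $q_{st}/q_t\le C/j^*$. If $t\in\ell(s)$, then $1-q_{st}/q_s\le C|s-t|/i^*$.*

## B Proofs

**Proof of Proposition 1.** For $v\in\mathbb R^{\mathcal S}$, put
$$J(v)=(g-Uv)^\top\Phi^{-1}(g-Uv)+\tau^{-2}\|\tau^2z-v\|^2.$$
Expanding and using $U^\top w+z=e_y$ gives $J(v)=\mathcal R(w)-2e_y^\top v+v^\top Qv$. The excess risk is therefore $\min_vJ(v)$.

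Now use $b^{-1}I\preceq\Phi^{-1}\preceq a^{-1}I$ and
$$\|g-Uv\|^2=\|\Pi g\|^2+\sum_sN_s(\bar g_s-v_s)^2.$$
With $\Phi^{-1}$ replaced by $\beta^{-1}I$, the minimization separates over segments and has value $G(\beta)$. ∎

**Proof of Theorem 1.** By (2) and (3), the risk is at most
$$\sum_{s\in y}\Big(b\,\phi_s(N_s)^2/N_s+\tau^2(1-\phi_s(N_s))^2\Big).$$
A summand equals $\tau^2$ if $N_s=0$, and is at most $(b(1+c)^2+c^2\tau^2)/N_s$ otherwise. Termwise comparison with (1) proves part 1.

In part 2, we can write $w=Uu$ and $z=\lambda u$ with $u_s=\mathbf 1\{s\in y\}/(N_s+\lambda)$. For $\beta=2ab/(a+b)$,
$$J(\beta u)=w^\top\Phi(I-\beta\Phi^{-1})^2w+\Big(1-\frac\beta{\lambda\tau^2}\Big)^2\tau^2\|z\|^2\le\Big(\frac{b-a}{b+a}\Big)^2\mathcal R(w).$$
Since the excess risk is at most $J(\beta u)$, rearranging proves the bound.

For sharpness, take two consecutive segments $s,t$ with variances $(a+b)/2$ and covariance $(b-a)/2$. Let $n$ trips use both, let $n'$ trips use only $t$, and take $y=\{s\}$. Any function of the observations on $s$ has risk at least $(2n/(a+b)+\tau^{-2})^{-1}$. As $n'\to\infty$, the optimal risk tends to $1/Q_{ss}=(n(a+b)/(2ab)+\tau^{-2})^{-1}$. Let $n\to\infty$. ∎

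**Proof of Lemma 1.** Put $\pi_t=q_{st}/q_s$. After centering given $Y$, the variable defining $\delta_s(A)$ is
$$\sum_tA_{st}\,\mathbf 1\{t\in Y\}\,\frac{\mathbf 1\{t\in Y^s\}-\pi_t}{q_t}.$$
By Cauchy–Schwarz with weights $|A_{st}|$, its second moment is at most $b\sum_t|A_{st}|\pi_t(1-\pi_t)/q_t$. Multiply by $q_s$. ∎

**Proof of Theorem 2.** Write $\mathbb M=(N/m)\mathbb E$. Jensen's inequality and Lemma 3 give $\mathbb E(1+N_s)^{-1}\asymp(1+\nu_s)^{-1}$. So (1) yields
$$R^*\asymp\sum_s\frac{q_s}{1+\nu_s}=\frac mN(1-\gamma).\tag{9}$$

Take $u,w,z$ from (3), so that $\mathbb M\|z\|^2=\xi$. Put $u_s^\circ=\mathbf 1\{s\in Y\}/\nu_s$. Since $Y$ is independent of the counts, Lemma 3 gives
$$\mathbb M\|u\|^2+\mathbb M\|U(u-u^\circ)\|^2+\mathbb M\,\#\{s\in Y:N_s=0\}\le C\gamma.\tag{10}$$

*The first term of $G$.* Let $g^\circ=\Phi Uu^\circ$, whose entries are $g^\circ_{n,s}=N^{-1}\sum_{t\in Y\cap Y_n}\sigma_{st}/q_t$. Condition on $Y$ and on which trips contain $s$. Those trips are then independent copies of $Y^s$. The formula for the expected sample variance gives
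$$\mathbb M\|\Pi g^\circ\|^2=\frac1m\sum_s\delta_s\frac{\mathbb E(N_s-1)_+}{\nu_s}=\frac1m\sum_s\delta_s\Big(1-\frac{\mathbb P(N_s\ge1)}{\nu_s}\Big).$$
This equals $\Delta+O(\gamma)$, because $\delta_s\le b^2$ and $\mathbb P(N_s\ge1)/\nu_s\le2/(1+\nu_s)$. Also $\|\Pi(g-g^\circ)\|\le b\|U(u-u^\circ)\|$. By (10),
$$\Delta/2-C\gamma\le\mathbb M\|\Pi g\|^2\le2\Delta+C\gamma.$$

*The second term of $G$.* We have $|\bar g_s|\le\sum_t|\sigma_{st}||u_t|$, so $\mathbb M\|\bar g\|^2\le C\gamma$. For $\beta\in\{a,b\}$ and $N_s\ge1$, the coefficient $N_s/(\beta+N_s\tau^2)$ lies between $1/(b+\tau^2)$ and $\tau^{-2}$. By (10), segments with $N_s=0$ contribute at most $C\gamma$ to $\mathbb M\|z\|^2$. Applying $\mathbb M$ to the second term therefore gives a value between $C^{-1}\xi-C\gamma$ and $C(\xi+\gamma)$. Proposition 1 now proves (4).

*The risk expansion.* Direct calculation gives
$$\mathbb M\big[(Uu^\circ)^\top\Phi Uu^\circ\big]=\frac1m\sum_{s,t}\sigma_{st}\frac{q_{st}^2}{q_sq_t}\le b.$$
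By (10) and Cauchy–Schwarz, replacing $u^\circ$ with $u$ changes this by $O(\sqrt\gamma)$. Together with (2), this proves (5). The last assertion follows from (4) and (9). ∎

**Proof of Lemma 2.** *Part 1.* Stirling's formula gives
$$f_k=\frac{\Gamma(p+1)}{B(\alpha,\alpha)\Gamma(p+2\alpha)}\cdot\frac{\Gamma(k+\alpha)}{\Gamma(k+1)}\cdot\frac{\Gamma(p-k+\alpha)}{\Gamma(p-k+1)}\asymp p^{-\alpha}(k^*)^{\alpha-1}.$$
Sum this estimate, and use $\bar F_k=F_{p-1-k}$ and $h_k\asymp\min(F_k,\bar F_k)$.

*Part 2.* The index $k^*$ takes each value in $\{1,\dots,p\}$ at most twice. Comparing sums of decreasing functions with integrals gives $\zeta(\epsilon)\le2\int_0^1\min(1,C\epsilon x^{-\alpha})\,dx\to0$.

With $\bar n=N/p$, (8) gives
$$\nu_s\asymp\bar n\,(i^*/p)^\alpha(j^*/p)^{\alpha-1}.\tag{11}$$
For $\alpha\le1$, the last factor is at least one, so $\gamma\le C\int_0^1(1+\bar nx^\alpha)^{-1}dx\le C\rho_\alpha(\bar n)$. For $\alpha>1$,
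$$\gamma\le C\int_0^1\!\!\int_0^1\frac{dx_1\,dx_2}{1+\bar nx_1^\alpha x_2^{\alpha-1}}\le C\int_0^1(\bar nx_2^{\alpha-1})^{-1/\alpha}dx_2\le C\bar n^{-1/\alpha}.$$

*Part 3.* Suppose $s$ is horizontal and $t\notin\ell(s)$. Then $q_{st}=0$ unless $t$ is vertical. In that case number the rows in the direction of $t$, which does not change $j^*$, and let $l$ be the position of $t$.

Given $t\in Y$, the origin's row has law $f$ conditioned to be at most $l$. The destination's row has law $f$ conditioned to exceed $l$. One of them must equal $j$ for $Y$ to contain $s$. Hence
$$q_{st}/q_t\le f_j/\min(F_j,\bar F_{j-1})\le C/j^*.$$

Now let $t\in\ell(s)$ have position $k$. If $|k-i|\ge i^*/2$, the bound is trivial. Otherwise $l^*\ge i^*/2$ for all $l$ between $i$ and $k$. For $k>i$,
$$1-\frac{q_{st}}{q_s}=1-\frac{\bar F_k}{\bar F_i}\le\sum_{l=i+1}^k\frac{f_l}{\bar F_{l-1}}\le\frac{C(k-i)}{i^*}.$$
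The case $k<i$ follows by reflection. ∎

**Proof of Theorem 3.** The ratio bound in part 1 follows by averaging Theorem 1. The sum in (9) is at most $\min(2p,m/N)$. A fixed positive fraction of the segments have $q_s\asymp1/p$, which gives the matching lower bound. This proves part 1.

From now on $N=\omega(p)$, so $\gamma\to0$ by Lemma 2. By Theorem 2, the equivalence in part 2 reduces to showing that $\Delta\to0$ if and only if $\Lambda\to0$.

*Step 1: reduction to a lane.* The average of $1/j^*$ over $j$ is $O(\log p/p)$. Lemma 2 therefore gives
$$\frac1m\sum_s\sum_{t\notin\ell(s)}|\sigma_{st}|\frac{q_{st}}{q_t}\le C\frac{\log p}p.\tag{12}$$
Define $\delta_s'$ and $\Delta'$ by keeping only the entries $\sigma_{st}$ with $t\in\ell(s)$. Lemma 1 and the seminorm property imply
$$|\sqrt\Delta-\sqrt{\Delta'}|\le C\sqrt{\log p/p}.\tag{13}$$

Fix $s$ at position $i$, and write $\sigma_{ik}$ for covariances in its lane. Let $\mathcal I'$ be an independent copy of $\mathcal I$ conditioned to contain $i$. This event has probability $h_i$, and the two end vertices remain independent under the conditioning. The factors $f_j$ cancel, leaving
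$$\delta_s'=h_i\,\mathbb E\operatorname{Var}\bigg(\sum_{k\in\mathcal I\cap\mathcal I'}\frac{\sigma_{ik}}{h_k}\,\bigg|\,\mathcal I\bigg).\tag{14}$$

In these coordinates, $L_s(x)=\sum_{k\ge x}\sigma_{ik}$ for $x>i$, and $L_s(x)=\sum_{k<x}\sigma_{ik}$ for $x\le i$. Put
$$\bar L_s=\sum_xf_x|L_s(x)|,\qquad\Lambda'=\frac1m\sum_s\bar L_s.$$
For fixed $\epsilon>0$, the law $f$ is comparable to the uniform law on $\{x:x^*\ge\epsilon p\}$. The remaining vertices have mass $O(\epsilon^\alpha+\epsilon)$ under both laws. Since $|L_s|\le b$, we have $\Lambda'\to0$ if and only if $\Lambda\to0$. It remains to compare $\Delta'$ with $\Lambda'$.

*Step 2: $\Lambda'\to0$ implies $\Delta'\to0$.* Fix $\epsilon\in(0,1)$, set $\chi_k=1/\max(h_k,\epsilon)$, and split
$$\sigma_{ik}=\sigma_{ik}h_k\chi_k+\sigma_{ik}(1-h_k\chi_k).$$
The second piece vanishes unless $h_k<\epsilon$. By Lemma 1 and the symmetry of $\Sigma$, its value of $\Delta(\cdot)$ is at most $b^2\zeta(\epsilon)$.

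For the first piece, define $L_s^\chi$ like $L_s$, with $\sigma_{ik}\chi_k$ in place of $\sigma_{ik}$. For $i<x<p$, summation by parts gives
$$L_s^\chi(x)=\chi_xL_s(x)+\sum_{x<l<p}(\chi_l-\chi_{l-1})L_s(l).$$
The reflected identity holds for $0<x\le i$, and $L_s^\chi(0)=L_s^\chi(p)=0$. Since $|h_l-h_{l-1}|\le f_l$, we have $|\chi_l-\chi_{l-1}|\le f_l/\epsilon^2$. Thus
$$\sum_xf_x|L_s^\chi(x)|\le2\epsilon^{-2}\bar L_s.\tag{15}$$

Let $H=\sum_{k\in\mathcal I\setminus\mathcal I'}\sigma_{ik}\chi_k$. The version of (14) for the first piece equals $h_i\mathbb E\operatorname{Var}(H\mid\mathcal I)$, which is at most $(b/\epsilon)h_i\mathbb E|H|$.

The set $\mathcal I\setminus\mathcal I'$ has at most one interval on each side of $i$. The sum over such an interval is a difference of two values of $L_s^\chi$. Hence $|H|$ is at most the sum of $|L_s^\chi|$ over the four end vertices of $\mathcal I$ and $\mathcal I'$. Each of these vertices has probability mass function at most $f/h_i$. By (15), $h_i\mathbb E|H|\le8\epsilon^{-2}\bar L_s$.

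Combining the two pieces gives
$$\Delta'\le16b\,\epsilon^{-3}\Lambda'+2b^2\zeta(\epsilon).$$
Let $p\to\infty$ and then $\epsilon\to0$.

*Step 3: $\Delta'\to0$ implies $\Lambda'\to0$.* Put $W(x',x)=\sum_{x'\le k<x}\sigma_{ik}/h_k$. For $x>i$, the interval $\mathcal I$ contains $i$ and ends at $x$ with probability $F_if_x$. On this event, independence of the ends of $\mathcal I'$ shows that the variance in (14) is at least the variance of $W(\min(X',x),x)$, where $X'$ is the right end vertex of $\mathcal I'$.

That variable vanishes with probability at least $\bar F_{x-1}$. Every square-integrable variable $V$ satisfies $\operatorname{Var}V\ge\mathbb P(V=0)\,\mathbb EV^2$, by Cauchy–Schwarz. Since $\mathbb P(X'=x')=f_{x'}/\bar F_i$ for $x'>i$,
$$\delta_s'\ge F_i^2\sum_{i<x'<x\le p}f_{x'}f_x\bar F_{x-1}W(x',x)^2.\tag{16}$$

Set $\tilde h_k=(h_k-\epsilon)_+$, and define $\tilde L_s$ like $L_s$ using the entries $\sigma_{ik}\tilde h_k/h_k$. As $\tilde h_p=0$, for $x'>i$ we have
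$$\tilde L_s(x')=\sum_{x>x'}(\tilde h_{x-1}-\tilde h_x)W(x',x),\qquad|\tilde h_{x-1}-\tilde h_x|\le f_x\mathbf 1\{\bar F_{x-1}>\epsilon\}.$$
If $h_i\ge\epsilon$, then Cauchy–Schwarz and (16) give
$$\sum_{x'>i}f_{x'}\tilde L_s(x')^2\le\epsilon^{-3}\delta_s'.$$
By reflection, the same bound holds for the sum over $x'\le i$. Also $|L_s-\tilde L_s|\le\sum_k|\sigma_{ik}|\min(1,\epsilon/h_k)$. For every $s$, therefore,
$$\bar L_s\le2\epsilon^{-3/2}\sqrt{\delta_s'}+\sum_k|\sigma_{ik}|\min(1,\epsilon/h_k)+b\,\mathbf 1\{h_i<\epsilon\}.$$
Averaging gives $\Lambda'\le2\epsilon^{-3/2}\sqrt{\Delta'}+2b\,\zeta(\epsilon)$. This completes the equivalence in part 2.

*Step 4: the leading constant.* Suppose $\Lambda\to0$ and $\xi\to0$. By (12), pairs in different lanes contribute $o(1)$ to (5). Within a lane, put $\kappa_{ik}=q_{st}^2/(q_sq_t)\in[0,1]$. For $k\ge i$, (8) gives $\kappa_{ik}=F_i\bar F_k/(\bar F_iF_k)$. Thus $\kappa_{ii}=1$, and $0\le\kappa_{i,k-1}-\kappa_{ik}\le f_k/h_i$ for $k>i$. Summation by parts on each side of $i$ yields
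$$\Big|\sum_k\sigma_{ik}(1-\kappa_{ik})\Big|\le\min(b,\bar L_s/h_i).$$
The average of the right side is at most $\Lambda'/\epsilon+b\,\zeta(\epsilon)$ for every $\epsilon$, so it tends to zero. Hence
$$\frac NmR^{\rm seg}=\frac1m\sum_\ell\sum_{s,t\in\ell}\sigma_{st}+o(1).$$
The main term is at least $a$, which proves (6).

*Step 5: the rate.* Under the hypotheses of part 3, Lemmas 1 and 2 give $\delta_s'=O(1/i^*)$. Averaging and using (13) gives $\Delta=O(\log p/p)$. Remark 1 and Lemma 2 give $\xi+\gamma\le C\rho_\alpha(\bar n)$, where $\bar n=N/p$. Now (4) and (9) prove (7).

*Step 6: sharpness.* Take plain averages and the stated covariance, for which $a=1/2$ and $b=3/2$ are valid constants. Put $D=(N/m)(R^{\rm seg}-R^*)$, so that $D\asymp R^{\rm seg}/R^*-1$.

For $p/2\le i\le p-2$, keeping only the variance due to the right end of $\mathcal I'$ in (14) gives
$$\delta_s\ge\frac1{16}\frac{F_i}{F_{i+1}}\frac{f_{i+1}}{\bar F_i}\ge\frac1{C(p-i)}.$$
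By (4),
$$D\ge C^{-1}\frac{\log p}p-C\rho_\alpha(\bar n).\tag{17}$$

Let $\alpha'=\alpha$ if $\alpha>1$, and $\alpha'=2$ otherwise. If $\bar n>p^{\alpha'}$, then $\rho_\alpha(\bar n)\le1/p$, and (17) suffices.

Suppose instead that $\bar n\le p^{\alpha'}$. For $s\in Y$ with $N_s\ge1$, we have $z_s=0$ and $\bar g_s\ge1/N_s$. Jensen's inequality gives $\mathbb E[N_s^{-2};N_s\ge1]\ge\mathbb P(N_s\ge1)^3/\nu_s^2$. The second term of $G(b)$ therefore yields
$$D\ge\frac1{Cm}\sum_{s:\nu_s\ge1}\frac1{\nu_s}.$$
Restrict the sum to lanes with $j^*\ge p/4$ and positions with $C_1\bar n^{-1/\alpha'}\le i^*/p\le1/2$. By (11), these segments have $\nu_s\ge1$ when the constant $C_1$ is large enough. The lower endpoint is at least $C_1/p$, so the sum is comparable to an integral. For large $p$,
$$D\ge C^{-1}\int_{C_1\bar n^{-1/\alpha'}}^{1/2}\frac{dx}{\bar nx^\alpha}\asymp\rho_\alpha(\bar n).$$
Together with (17), this gives $D\ge C^{-1}(\log p/p+\rho_\alpha(\bar n))$. ∎

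**Proof of Theorem 4.** Here $U,\Phi,\Pi,N_s,N_{st}$ refer to the $N_1=N-N_0$ remaining trips. Note that $N_1\ge(1-2\epsilon)N\ge N/2$. Write $K=K(r)$ and $\mathbb M=(N/m)\mathbb E$, and let $R_n^*$ be the optimal risk with $n$ trips.

Let $w$ be the weights of plain averages, and put $\psi_s=2\cdot\mathbf 1\{s\in Y\}/(1+N_s)$. Then $|w_{n,s}|\le\psi_s$, and Lemma 3 gives
$$\mathbb M\|w\|^2\le C,\qquad\mathbb M\|\psi\|^2\le C\gamma.\tag{18}$$

For a symmetric matrix $A$, put $\Phi_A=\bigoplus_nA_{Y_n}$ and $P_A=I-\Pi\Phi_A/b$. The corrected estimator has weights $\hat w=P_{\hat\Sigma}^kw$. Since $U^\top\hat w=U^\top w$, its vector $z$ vanishes wherever $N_s\ge1$.

The means $\theta$ cancel in sample covariances. Thus $\hat\Sigma$ is independent of $\theta$, of $Y$ and of the remaining trips. Applying Proposition 1 conditionally on $\hat\Sigma$ and the routes gives
$$R^{\rm cor}-R^*_{N_1}\le a^{-1}\mathbb E\|\Pi\Phi\hat w\|^2+\tau^{-2}\mathbb E\|\overline{\Phi\hat w}\|^2.\tag{19}$$

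For an array $x$, let $x_s^\sharp=\max_n|x_{n,s}|$, with an empty maximum equal to zero. Entrywise,
$$(\Phi_Ax)^\sharp\le|A|x^\sharp,\qquad(P_Ax)^\sharp\le(I+2|A|/b)x^\sharp.\tag{20}$$
The matrix $|\hat\Sigma|$ has norm at most $bK$. So $\|\overline{\Phi\hat w}\|\le b(1+2K)^k\|\psi\|$, and the last term of (19) is at most $C_{k,r}\gamma m/N$.

Let $\Sigma'$ keep the entries of $\Sigma$ with $d(s,t)\le r$. Then
$$\|\Pi\Phi\hat w\|\le\|\Pi\Phi P_\Sigma^kw\|+b\|(P_\Sigma^k-P_{\Sigma'}^k)w\|+b\|(P_{\Sigma'}^k-P_{\hat\Sigma}^k)w\|.$$
We bound these three terms in turn.

*Iteration error.* The matrix $P_\Sigma$ commutes with $\Pi\Phi$. On the range of $\Pi$ it acts as $\Pi(I-\Phi/b)\Pi$, which has norm at most $1-a/b$. The first term is at most $b(1-a/b)^k\|w\|$.

*Truncation error.* Both $P_\Sigma$ and $P_{\Sigma'}$ have norm at most $2$, and their difference has norm at most $\eta(r)/b$. By telescoping, the second term is at most $k2^{k-1}\eta(r)\|w\|$.

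*Estimation error.* Telescoping bounds the third term by
$$(1+K)^k\sum_{j<k}\|\Phi_{\hat\Sigma-\Sigma'}P_{\Sigma'}^jw\|.$$
Put $M=I+2|\Sigma|/b$, a deterministic nonnegative matrix of norm at most $3$. By (20) and Cauchy–Schwarz,
$$\|\Phi_{\hat\Sigma-\Sigma'}P_{\Sigma'}^jw\|^2\le K\sum_{s,t:\,d(s,t)\le r}(\hat\sigma_{st}-\sigma_{st})^2N_{st}(M^j\psi)_t^2.\tag{21}$$
Pairs with $q_{st}=0$ contribute nothing.

A Gaussian sample covariance from $n\ge2$ observations has variance $(\sigma_{st}^2+\sigma_{ss}\sigma_{tt})/(n-1)\le6b^2/(n+1)$. Clipping cannot increase the error. The bound $6b^2/(n+1)$ also covers the zero estimate used when $n\le1$. Lemma 3 thus gives
$$\mathbb E(\hat\sigma_{st}-\sigma_{st})^2\le\frac{6b^2}{N_0q_{st}}.$$

Let $\psi^{(n)}$ be computed without trip $n$. It is independent of $Y_n$ and satisfies $\psi\le\psi^{(n)}\le2\psi$. Hence
$$\mathbb E\big[N_{st}(M^j\psi)_t^2\big]\le\sum_nq_{st}\,\mathbb E(M^j\psi^{(n)})_t^2\le4N_1q_{st}\,\mathbb E(M^j\psi)_t^2.$$
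By independence of $\hat\Sigma$, these two bounds multiply, and $q_{st}$ cancels. The expectation of (21) is at most $24b^2K^29^j\epsilon^{-1}\mathbb E\|\psi\|^2$.

Combining these estimates with (18) and (19) gives
$$\frac Nm(R^{\rm cor}-R^*_{N_1})\le C\Big((1-a/b)^{2k}+k^24^k\eta(r)^2\Big)+C_{k,r}\frac\gamma\epsilon.$$
Lemma 4 gives $R^*_{N_1}\le(1+C\epsilon)R^*$, and (9) gives $R^*\ge m/(CN)$. This proves the stated bound.

Finally, $\gamma\to0$ forces $N\to\infty$, because $\gamma\ge1/(1+N)$. Choose $\epsilon$ small and $k$ large, then $r$ large, and then let $p\to\infty$. A diagonal argument gives the required sequences, which do not depend on $\Sigma$. ∎

## C Lemmas

**Lemma 3.** *Let $X\sim\operatorname{Binomial}(N,q)$ and $\nu=Nq>0$. Then*
$$\mathbb E\frac1{1+X}\le\min(1,1/\nu),\qquad\mathbb P(X=0)\le\mathbb E\frac1{(1+X)^2}\le\frac8{(1+\nu)^2}.$$
*If $\phi(0)=0$ and $|1-\phi(n)|\le c/\sqrt n$ for $n\ge1$, then also*
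$$\nu\,\mathbb E\bigg[X\Big(\frac{\phi(X)}X-\frac1\nu\Big)^2\bigg]\le\frac C{1+\nu}.$$

*Proof.* Applying $\binom Nk/(k+1)=\binom{N+1}{k+1}/(N+1)$ once and twice gives the standard bounds $\mathbb E(X+1)^{-1}\le\nu^{-1}$ and $\mathbb E[(X+1)(X+2)]^{-1}\le\nu^{-2}$. These imply the first display.

For $X\ge1$, we have $X(\phi(X)/X-1/X)^2\le4c^2/(1+X)^2$. It therefore suffices to prove the last bound for plain averages. Using $1/X\le1/(1+X)+2/(1+X)^2$ for $X\ge1$,
$$\begin{aligned}\nu\,\mathbb E\big[X(1/X-1/\nu)^2;X\ge1\big]&=\nu\,\mathbb E[1/X;X\ge1]-1+2\mathbb P(X=0)\\&\le2(1+\nu)\,\mathbb E(1+X)^{-2}\le\frac{16}{1+\nu}.\end{aligned}$$
∎

**Lemma 4.** *Let $R_n^*$ be the optimal risk with $n$ random trips. For $1\le N_1\le N$, we have $R^*_{N_1}\le(N/N_1)^{1+\tau^2/a}R_N^*$.*

*Proof.* With $n$ trips, write $Q=\tau^{-2}I+\sum_{i=1}^nH_i$, where $H_i$ is $\Sigma_{Y_i}^{-1}$ padded with zeros. Put $Q_i=Q-H_i$. Since $Q_i^{-1}\preceq\tau^2I$ and $0\preceq H_i\preceq a^{-1}I$,
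$$Q_i^{-1}-Q^{-1}=Q^{-1}(H_i+H_iQ_i^{-1}H_i)Q^{-1}\preceq(1+\tau^2/a)\,Q^{-1}H_iQ^{-1}.$$
Sum over $i$ and use $\sum_iH_i\preceq Q$. Evaluating the quadratic forms at $e_Y$ and taking expectations gives
$$n(R^*_{n-1}-R_n^*)\le(1+\tau^2/a)R_n^*.$$
Iterate over $N_1<n\le N$, using $1+x\le e^x$ and $\sum_{n=N_1+1}^N1/n\le\log(N/N_1)$. ∎
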